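# Exact second order asymptotics of the expected posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We expand the $r$-th moment, $r>0$, of the posterior density at the true value of a $d$-dimensional parameter, with relative error $o(1/n)$. The family is assumed twice differentiable in quadratic mean at that point, with nonsingular information, a finite fourth moment of the score and an identifiability condition. The prior is proper, and is positive and differentiable at the true value. Nothing more is needed if $rd<4$. Otherwise we add an envelope condition, which is sharp in a class of normal regression models. The expansion replaces the bounds of Clarke and Sun (1999) by an equality and corrects their constant. We also show that their assumptions force their unresolved remainder to be negligible exactly when $d\le4$. A companion expansion covers fractional orders of differentiability. For the double exponential family with a smooth prior, the first correction is of order $n^{-1/2}$.

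*Key words and phrases:* Expected posterior, differentiability in quadratic mean, Hellinger distance, negative moments, Chi-squared distance.

## 1. Introduction and summary

Let $X^n=(X_1,\dots,X_n)$ be an i.i.d. sample from $p_{\theta_0}$, and let $w(\cdot\mid X^n)$ be the posterior density formed from a prior $w$ on a subset of $\mathbb R^d$. We study

$$
\mathcal E_n(r)=(1+r)^{d/2}\Big(\frac{2\pi}{n}\Big)^{rd/2}|I(\theta_0)|^{-r/2}\,E_{\theta_0}\big[w(\theta_0\mid X^n)^r\big],\qquad r>0,
$$

where $I$ is the Fisher information. This quantity determines the Rényi divergence of order $1+r$ between the law of the sample and the Bayes mixture. The case $r=1$ underlies the Chi-squared reference priors of Clarke and Sun (1997).

Building on Clarke and Barron (1990), Clarke and Sun (1999, Theorem 2.1) stated asymptotic bounds for $n\{\mathcal E_n(1)-1\}$. Their lower bound is a constant $L_1(\theta_0)$. Their upper bound also contains $J_n/n^{d/2-1}$, where $J_n$ is the contribution of atypical samples. They controlled $J_n$ for exponential families and conjectured that much weaker conditions suffice. Their argument requires continuous data and a local limit theorem.

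Our results are as follows.

1. Theorem 2.1 gives $\mathcal E_n(r)$ up to $o(1/n)$, with no remainder such as $J_n$, under the conditions listed in the abstract. The sample space is arbitrary and no pointwise derivatives of the likelihood are needed.
2. Under the assumptions of Clarke and Sun, $J_n=o(n^{d/2-1})$ if $d\le4$ and $J_n\to0$ if $d\le2$. Both ranges are best possible. Sharp moment conditions restore these conclusions in higher dimensions (Propositions 2.3 and 4.1).
3. The constant $L_1$ is not correct in general. For exponential data and a locally flat prior the limit is $-1/8$, whereas $L_1=1/12$ (Section 4.1).
4. Under analogous conditions with smoothness of order $1+\alpha$, $0<\alpha<1$, Theorem 3.1 gives $\mathcal E_n(r)$ up to $o(n^{-\alpha})$.

Our smoothness condition is not a pure weakening of that of Clarke and Sun. Proposition 2.2 identifies a tail condition on the likelihood ratio which, added to theirs, implies ours.

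The closest later work is that of Ghosh, Mergel and Liu (2011), who use the shrinkage argument to treat the $1/n$ term for smooth one-parameter families; see also Ghosh (2011) and Liu et al. (2014). We claim no novelty for the value of the coefficient in that case. Clarke and Yuan (2006) expand expected posterior functionals assuming an Edgeworth expansion. Hart and Rinott (2022) find the leading term of the expected posterior in exponential families, and Van Biesbroeck (2023) finds leading terms for prior averages of powers in $(-1,0)$.

Three ideas in the proofs are borrowed. Götze and Hipp (1978) showed that expectations of smooth functions can be expanded without Cramér's condition. Bounding an integrated likelihood below on small balls goes back to Ibragimov and Has'minskii (1981, Chapter I). The tests based on truncated scores are as in van der Vaart (1998, Chapter 10).

Section 2 contains the main theorem, Section 3 treats less smooth families, and Section 4 gives examples. The longer proofs are in the appendices.

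## 2. Asymptotic expansion of the expected posterior

### 2.1 Notation

The densities $p_\theta(x)$ are jointly measurable and taken with respect to a $\sigma$-finite measure $\mu$. The point $\theta_0$ is interior, and $w$ is a probability density with $w(\theta_0)>0$. The family is differentiable in quadratic mean at $\theta_0$ with nonsingular information.

We use the coordinate $t=I(\theta_0)^{1/2}(\theta-\theta_0)$ and write $p_t,P_t,E_t$ accordingly, with $P=P_0$ and $E=E_0$. Put $v(t)=w(\theta)/w(\theta_0)$, taken as zero off the parameter space. Put

$$
\Lambda_t=p_t/p_0,\qquad \sqrt{\Lambda_t}=1+\tfrac12\,t\cdot S+\rho_t,\qquad D(s,t)=4\int(\sqrt{p_s}-\sqrt{p_t})^2d\mu .
$$

Here $S$ is the score, so $ES=0$ and $ESS^\top=I_d$. We also need

$$
\psi(x)=\frac{x^2}{1+|x|},\qquad \Psi(x)=\frac{|x|^3}{1+|x|}.
$$

Both functions are even and convex, vanish at zero, and satisfy $f(x+x')\le C\{f(x)+f(x')\}$. The letters $c,C$ denote positive constants that may change.

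For $0<\alpha\le1$ and $r>0$ consider the following conditions, in which $t\to0$.

**(S$_\alpha$)** $E|S|^{2+2\alpha}<\infty$, $\;E\rho_t^2=O(|t|^{2+2\alpha})$, and $\;E\Psi(\rho_t)+1-E\Lambda_t=o(|t|^{2+2\alpha})$.

**(W$_\alpha$)** $v(t)=1+O(|t|^\alpha)$.

**(I)** For each $\delta>0$ there is a bounded, finite-dimensional statistic $f$ with $\inf_{|t|\ge\delta}|E_tf-Ef|>0$.

**(D$_{\alpha,r}$)** Either $rd<2+2\alpha$, or there are $\delta>0$, $c_0\in(0,1)$ and a measurable nonnegative definite matrix $H(x)$ such that

$$
E\|H\|^{1+\alpha}<\infty,\qquad E\det(I_d+H)^{r/2}<\infty,
$$

and, for $P$-almost every $x$, $\;\Lambda_t(x)\Lambda_{-t}(x)\ge c_0^2$ whenever $|t|\le\delta$ and $t^\top H(x)t\le1$.

Condition (I) follows from the soundness assumption of Clarke and Sun, because some basic weak neighborhood of $P_0$ then excludes every $P_t$ with $|t|\ge\delta$.

For the main theorem we use second order differentiability in quadratic mean.

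**(S$^*$)** $E|S|^4<\infty$, $\;1-E\Lambda_t=o(|t|^4)$, and for some symmetric matrix $Q(x)$ with entries in $L^2(P)$,

$$
\rho_t=\tfrac14t^\top Qt+\tfrac18(t\cdot S)^2+o(|t|^2)\quad\text{in }L^2(P).
$$

By dominated convergence, (S$^*$) implies (S$_1$). In a smooth family, $Q$ is the Hessian of the log likelihood.

Finally, let

$$
a=\frac1{1+r},\qquad b=1+a,\qquad R_n=(\log n)^{2/3}.
$$

Let $\varphi_s$ be the Normal$(0,sI_d)$ density and $\varphi=\varphi_1$. Take independent vectors $G\sim\varphi_a$ and $N,N'\sim\varphi$, and set $U=G+N$, $U'=G+N'$. We write $\mathbb E$ for expectation over these vectors. Integrands depending on $n$ are set to zero unless $|U|,|U'|\le R_n$. Define

$$
v_n(h)=v(h/\sqrt n)-1,\qquad c_n(h)=2\sqrt n\,E[\rho_{h/\sqrt n}S],
$$

$$
\Pi_n=\mathbb E\,v_n(U),\qquad \Delta_n=\mathbb E\{nD(0,U/\sqrt n)-|U|^2\}.
$$

### 2.2 Bounds on the density ratio

Let

$$
M_n(R)=(2\pi)^{-d/2}\int_{|h|\le R}v(h/\sqrt n)\prod_{i=1}^n\Lambda_{h/\sqrt n}(X_i)\,dh,\qquad M_n=M_n(\infty).
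$$

Bayes' formula gives $\mathcal E_n(r)=a^{-d/2}EM_n^{-r}$. To compare $M_n$ with its value in a normal model, put

$$
\sigma=n^{-1/2}S\,1\{|S|\le\sqrt n\},\qquad Z=\sum_i\sigma(X_i),
$$

$$
1+\omega_h=\sqrt{\Lambda_{h/\sqrt n}}\,\exp\Big(-\frac{h\cdot\sigma}2+\frac{|h|^2}{4n}\Big),\qquad \Omega_h=\prod_i\{1+\omega_h(X_i)\}.
$$

Then $M_n(R_n)=e^{|Z|^2/2}(1+Y)$, where

$$
1+Y=\int_{|h|\le R_n}\varphi(h-Z)\{1+v_n(h)\}\Omega_h^2\,dh .
$$

The linear part of $Y$ is

$$
Y_1=\int_{|h|\le R_n}\varphi(h-Z)\lambda(h)\,dh,\qquad \lambda(h)=v_n(h)+2\sum_i\omega_h(X_i).
$$

**Proposition 2.1.** *Assume* (S$_\alpha$) *and* (W$_\alpha$).

(a) *We have $EY_1^2=O(n^{-\alpha})$ and $E\Psi(Y_1)+E\psi(Y-Y_1)=o(n^{-\alpha})$.*

(b) *Under* (I), *$P\{M_n-M_n(R_n)>n^{-2}\}=o(1/n)$.*

(c) *Under* (D$_{\alpha,r}$), *any events $\mathcal A_n$ with $P(\mathcal A_n)=o(n^{-\alpha})$ satisfy $E[M_n(1)^{-r};\mathcal A_n]=o(n^{-\alpha})$.*

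The proof is in Appendix A. Part (c) removes the need for a term like $J_n$. It rests on pairing $h$ with $-h$, which cancels the score and leaves fluctuations of variance $O(n^{-\alpha})$.

### 2.3 Expansion of the posterior moments

Under (S$^*$), with $w$ differentiable at $\theta_0$, let $g=\nabla v(0)$ and

$$
T_{ijk}=ES_iS_jS_k,\qquad \Gamma_{ijk}=E(Q_{ij}+S_iS_j)S_k,
$$

$$
\tau_j=\sum_iT_{iij},\qquad \zeta_j=\sum_i\Gamma_{iij},\qquad \nu_j=\sum_i\Gamma_{iji},
$$

$$
Q^\perp_{ij}=Q_{ij}+\delta_{ij}-\sum_k(\Gamma_{ijk}-T_{ijk})S_k .
$$

For $d=1$, $E(Q^\perp)^2$ is the squared curvature of Efron (1975). Write $|T|^2=\sum T_{ijk}^2$ and $\|A\|_*^2=(\operatorname{tr}A)^2+2\operatorname{tr}(A^2)$. Define

$$
\begin{aligned}
K_0={}&\frac{(1-a)^2}{8}\{E|S|^4-d(d+2)\}-\frac{(1-a)^3}{24}(3|\tau|^2+2|T|^2),\\
K_1={}&(g-\nu)\cdot\Big(\tau-\frac b2\zeta\Big)-b\,g\cdot\nu+\frac b2\Big(|\nu|^2+\sum\Gamma_{ijk}\Gamma_{ikj}\Big)-\frac12\sum\Gamma_{ijk}T_{ijk}\\
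&+\frac12\{ES^\top QS+E|S|^4-d(d+1)\}+\frac b8E\big\{\|Q-\tfrac12SS^\top\|_*^2-3|S|^4\big\},\\
K_2={}&a\Big|g-\nu+\frac{1-a}2\tau\Big|^2+\frac{a^3}6|T|^2+\frac14E\big\{b^2(\operatorname{tr}Q^\perp)^2+2a^2\operatorname{tr}[(Q^\perp)^2]\big\},
\end{aligned}
$$

and $K=(1+r)K_0-rK_1+\frac12r(r+1)K_2$.

**Theorem 2.1.** *Let $r>0$. Assume* (S$^*$), (I) *and* (D$_{1,r}$), *and let $w$ be differentiable at $\theta_0$. Then*

$$
\mathcal E_n(r)=1-r\Pi_n+\frac r{2b}\Delta_n+\frac Kn+o\Big(\frac1n\Big).\tag{2.1}
$$

*Thus $n\{\mathcal E_n(r)-1\}$ converges if and only if $n(\Delta_n-2b\Pi_n)$ does. Suppose in addition that, at zero, $v$ has a second order Taylor expansion with quadratic part $v^{[2]}$, and $D(0,\cdot)$ has a fourth order expansion with quartic part $D^{[4]}$. Then*

$$
\lim_{n\to\infty}n\{\mathcal E_n(r)-1\}=K+rb\,\mathbb E\{\tfrac12D^{[4]}(N)-v^{[2]}(N)\}.\tag{2.2}
$$

The proof is in Appendix A. We now relate the theorem to the smoothness assumption of Clarke and Sun.

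**(CS)** For $P$-almost every $x$, $\log p_t(x)$ is twice continuously differentiable on a fixed ball $|t|\le\delta$. The envelope $H_0=\sup_{|t|\le\delta}\|\nabla^2\log p_t\|$ has a finite second moment, and $-E\nabla^2\log p_0=I_d$.

**Proposition 2.2.** *Assume* (CS). *If $E|S|^4<\infty$ and $P_t(p_t>2p_0)=o(|t|^4)$, then* (S$^*$) *holds. If $EH_0^{rd/2}<\infty$, in particular if $rd\le4$, then* (D$_{1,r}$) *holds.*

PROOF. Take $Q=\nabla^2\log p_0$, and let $e_t$ be the error in (S$^*$). Then $e_t/|t|^2\to0$ almost surely. With $\ell=\log\Lambda_t$ we have $|\ell-t\cdot S|\le H_0|t|^2/2$. On $\{\Lambda_t\le2\}$ we also have $|e^{\ell/2}-1-\ell/2|\le C\psi(\ell)$. Hence

$$
|e_t|\le C|t|^2(|S|^2+H_0)+C\sqrt{\Lambda_t}\,1\{\Lambda_t>2\}.
$$

Dominated convergence gives $E[e_t^2;\Lambda_t\le2]=o(|t|^4)$. The tail condition gives the same bound on the complement, and also for $1-E\Lambda_t$. Finally, $\Lambda_t\Lambda_{-t}\ge e^{-H_0|t|^2}$, so $H=H_0I_d$ serves in (D$_{1,r}$). $\square$

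The determinant condition can be much weaker than a moment of $H_0$. If $H$ has rank at most $4/r$, it follows from $E\|H\|^2<\infty$ in every dimension.

Next we treat $J_n$ itself, without the tail condition. Fix $\varepsilon\in(0,1)$ and $\delta_2>0$. Choose $\delta_1>0$ so small that

$$
H_1=\sup_{|t|\le\delta_1}\|\nabla^2\log p_t-\nabla^2\log p_0\|
$$

has mean less than $\varepsilon/2$. In our coordinates the sets of Clarke and Sun are

$$
B_n=\Big\{\sup_{|t|\le\delta_1}\Big\|I_d+\frac1n\sum_i\nabla^2\log p_t(X_i)\Big\|\le\varepsilon\Big\},\qquad C_n=\Big\{\Big|\frac1n\sum_iS(X_i)\Big|\le\delta_2\Big\},
$$

and $J_n=E[w(\theta_0\mid X^n);(B_n\cap C_n)^c]$.

**Proposition 2.3.** *Assume* (CS), *and let $w$ be continuous at $\theta_0$. If $EH_0^q<\infty$ for some $q\ge\max(2,d/2)$, then*

$$
J_n=o(n^{d/2+1-q}).
$$

*In particular, $J_n=o(n^{d/2-1})$ if $d\le4$ or $EH_0^{d/2}<\infty$, and $J_n\to0$ if $d\le2$ or $EH_0^{1+d/2}<\infty$.*

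PROOF. Bars denote sample means. Pairing $h$ with $-h$ and using the arithmetic-geometric mean inequality gives, for large $n$,

$$
M_n\ge c\int_{|h|\le1}e^{-\bar H_0|h|^2/2}dh\ge c(1+\bar H_0)^{-d/2}.
$$

Since $t\cdot S\le\log\Lambda_t+H_0|t|^2/2$ and $E\Lambda_t\le1$, the score has a finite $q$-th moment. Let $V$ be the centered vector formed from $S$, $\nabla^2\log p_0$, $H_0$ and $H_1$. Off $B_n\cap C_n$ we have $|\bar V|>\eta$ for a fixed $\eta>0$. Therefore

$$
J_n\le Cn^{d/2}E[|\bar V|^q;|\bar V|>\eta].
$$

The inequality of Fuk and Nagaev (1971) for centered i.i.d. variables with finite variance, applied to each coordinate, gives

$$
P(n|\bar V|>x)\le CnP(|V|>cx)+C(n/x^2)^q,\qquad x>0.
$$

Integrating this tail bound yields

$$
E[(n|\bar V|)^q;|\bar V|>\eta]\le CnE[|V|^q;|V|>c\eta n]+C=o(n).\qquad\square
$$

By a diagonal argument, the conclusion persists for suitable sequences $\varepsilon,\delta_1,\delta_2$ tending slowly to zero.

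## 3. Asymptotic expansion for less smooth families

When $\alpha<1$, the third and fourth cumulants of the score no longer contribute. Hellinger distances between pairs of nearby parameters enter instead. Let

$$
\Delta_n'=\mathbb E\{nD(U/\sqrt n,U'/\sqrt n)-|U-U'|^2\}.
$$

With $\beta_n(h,z)=v_n(h)+c_n(h)\cdot(z-h)$, let

$$
\begin{aligned}
\mathcal Q_n={}&\frac r{2b}\,\mathbb E\big[2v_n(U)\,U\cdot c_n(U)+|c_n(U)|^2-b^{-1}\{U\cdot c_n(U)\}^2\big]\\
&+\frac{r(r+1)}2\,\mathbb E\big[\beta_n(U,G)\beta_n(U',G)-c_n(U)\cdot c_n(U')\big].
\end{aligned}
$$

**Theorem 3.1.** *Let $0<\alpha<1$ and $r>0$. Under* (S$_\alpha$), (W$_\alpha$), (I) *and* (D$_{\alpha,r}$),

$$
\mathcal E_n(r)=1-r\Pi_n+\frac{r(r+1)}4(2\Delta_n-\Delta_n')+\mathcal Q_n+o(n^{-\alpha}).
$$

Every exponent between zero and one occurs in a classical family.

**Corollary 3.1.** *Let $p_\theta(x)\propto\exp(-|x-\theta|^s)$ on the line, with $1/2<s<3/2$, and put $\alpha=s-1/2$. Let $w$ be twice differentiable at $\theta_0$. Then $t^2-D(0,t)\sim\kappa|t|^{2+2\alpha}$ for some $\kappa>0$, and for every $r>0$,*

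$$
\mathcal E_n(r)=1-\frac{r(r+1)}2\,\kappa\,(b^{1+\alpha}-2^\alpha)\,\mathbb E|N|^{2+2\alpha}\;n^{-\alpha}+o(n^{-\alpha}).
$$

*In particular, for $p_\theta(x)=\frac12e^{-|x-\theta|}$,*

$$
E_{\theta_0}w(\theta_0\mid X^n)=\sqrt{\frac n{4\pi}}-\frac{3\sqrt3-4}{6\pi}+o(1).
$$

Both results are proved in Appendix B. Fractional second order rates are familiar in point estimation for nonsmooth densities; see Akahira and Takeuchi (1995).

## 4. Implications of the results

### 4.1 The value of the constant

Let $p_\theta(x)=\theta e^{-\theta x}$, $\theta_0=1$ and $r=1$, and let $w$ be uniform on $(1/2,2)$. Then

$$
S=1-X,\quad Q=-1,\quad T=\Gamma=-2,\quad ES^4=9,\quad g=0,\quad Q^\perp=0.
$$

This gives $K_0=1/12$, $K_1=213/64$ and $K_2=29/24$, so $K=-125/64$. Also

$$
D(0,t)=8\Big(1-\frac{2\sqrt{1+t}}{2+t}\Big)=t^2-t^3+\frac{13}{16}t^4+O(t^5).
$$

The limit in (2.2) is $-125/64+117/64=-1/8$. As a check, the flat prior on $(0,\infty)$ gives the exact value

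$$
E\,w(1\mid X^n)=\frac n2\binom{2n}n4^{-n}=\sqrt{\frac n{4\pi}}\Big\{1-\frac1{8n}+O(n^{-2})\Big\}.
$$

For a locally flat prior, $L_1(\theta_0)$ reduces to the Edgeworth term $K_0=1/12$. So the lower bound in Theorem 2.1 of Clarke and Sun fails here. Their argument replaces the observed information near $\theta_0$ by $(1\pm\varepsilon)I(\theta_0)$, but its variation contributes at order $1/n$.

Two derivatives do not even ensure a finite limit. Take the family Normal$(\theta\pm\theta|\theta|^{3/2},1)$, $|\theta|<1/2$, with $\theta_0=0$ and a uniform prior. Proposition 2.2 applies, and $D(0,t)=t^2\pm2|t|^{7/2}+O(t^4)$. By (2.1), $\mathcal E_n(1)-1\sim\pm cn^{-3/4}$. This is why (2.1) retains $\Delta_n$.

### 4.2 Sharpness of the conditions

Let $H$ be any random nonnegative definite matrix with $EH=I_d$ and $E\|H\|^2<\infty$. We observe $X=(H,W)$, where $W$ is Normal$(H^{1/2}\theta,I_d)$ given $H$. Let $\theta_0=0$, and let $w$ be bounded, smooth and positive.

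**Proposition 4.1.** *This family satisfies* (CS), (S$^*$) *and* (I).

(a) *Expansion* (2.1) *holds if $E\det(I_d+H)^{r/2}<\infty$. Otherwise $\mathcal E_n(r)=\infty$ for all large $n$.*

(b) *Let $H=VI_d$, where $V$ is Pareto with mean one and index $q>2$. If $d\ge5$ and $q=d/2$, then $J_n=\infty$ for every $n$. If $d\ge3$ and $q=1+d/2$, then $\liminf J_n>0$.*

PROOF. We have $\log\Lambda_t=t\cdot H^{1/2}W-t^\top Ht/2$. This gives (CS) and $E|S|^4<\infty$. Given $H$, the $P_t$-probability that $\Lambda_t>2$ is at most $C\min\{1,(t^\top Ht)^3\}$. The mean of this bound is $o(|t|^4)$, so Proposition 2.2 gives (S$^*$). For (I) take $f=e^{-|W|^2/2}$, for which $E_tf=2^{-d/2}Ee^{-t^\top Ht/4}$.

Since $\Lambda_t\Lambda_{-t}=e^{-t^\top Ht}$, the determinant condition gives (D$_{1,r}$), and hence (2.1).

Conversely, let $H_+$ be the sum of the $n$ observed matrices. When it is nonsingular, a Gaussian integral and the boundedness of $w$ give

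$$
w(0\mid X^n)\ge c\,(\det H_+)^{1/2}e^{-\chi^2/2},\tag{4.1}
$$

where, given the matrices, $\chi^2$ is Chi-squared on $d$ degrees of freedom. For large $n$ the last $n-1$ matrices sum to at least $I_d$ with positive probability. So $Ew(0\mid X^n)^r$ is at least a positive multiple of $E\det(I_d+H)^{r/2}$, which proves (a).

For (b), the event $\max_iV_i>2n$ lies in $B_n^c$ for every $\varepsilon<1$. By (4.1),

$$
J_n\ge cE\Big[\big(\textstyle\sum_iV_i\big)^{d/2};\ \max_iV_i>2n\Big].
$$

This is infinite when $q=d/2$, and is always at least $cn^{d/2+1-q}$. $\square$

The families in (b) meet the other assumptions of Clarke and Sun as well. They are soundly parameterized. Both the observation, recorded as $(\log V,W)$, and the score have finite fourth moments and bounded densities, hence square integrable characteristic functions. Thus the dimension ranges and the moment exponents $d/2$ and $1+d/2$ in Proposition 2.3 cannot be improved.

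The range $rd<4$, in which no envelope is needed, is also sharp. Let $V_0>0$ satisfy $P(V_0\le u)=u^4/\log(1/u)$ for small $u$. Observe $W\sim$ Normal$(\theta,I_d)$ and, independently, a variable $V$ distributed as $V_0$ given $V_0>|\theta|$. Use a uniform prior on a small ball about $\theta_0=0$.

Here $\sqrt{\Lambda_t}$ differs from its normal counterpart by $o(|t|^2)$ in $L^2(P)$, so (S$^*$) holds. Condition (I) holds through $W$. The posterior is supported on $|\theta|<V_1$. On $\{\max_i|W_i|\le1\}$, its density at zero is therefore at least a positive multiple of $V_1^{-d}$. Since $EV_0^{-4}=\infty$, we get $\mathcal E_n(r)=\infty$ whenever $rd\ge4$.

## Appendix A: Proofs from Section 2

### A.1 Preliminary expansions

Assume (S$_\alpha$) and (W$_\alpha$). The variables $h,h',u\in\mathbb R^d$ have norm at most $R_n$, and $k\in\mathbb C^d$ has norm at most $2R_n$. Dot products are bilinear. Write

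$$
\epsilon=n^{-\alpha/2},\qquad t=h/\sqrt n,\qquad \xi=h\cdot\sigma,\qquad y=k\cdot\sigma,\qquad \omega=\omega_h .
$$

A quantity is $O^*(x_n)$ if, for large $n$, it is bounded by $Cx_ne^{Cm}$, where $m$ is the sum of the norms of the variables present. It is $o^*(x_n)$ if it is also $o(x_n)$ for fixed values of those variables.

Since $e^{CR_n}=n^{o(1)}$, an $O^*(\epsilon)$ term tends to zero uniformly. Against a Gaussian weight, an $o^*(x_n)$ term integrates to $o(x_n)$ by dominated convergence. Gaussian tails beyond $R_n$ are smaller than every power of $1/n$, and we discard them without comment.

The moment assumption on $S$, with $ES=0$, gives

$$
\begin{gathered}
nE\sigma=o(\epsilon^2),\qquad nE\sigma\sigma^\top=I_d+o(\epsilon^2),\\
nE|\sigma|^3=O(\epsilon),\qquad nE|\sigma|^4=O(\epsilon^2),\qquad nE|\sigma|^5=o(\epsilon^2).
\end{gathered}\tag{A.1}
$$

The third bound follows from the second and fourth by Cauchy-Schwarz. We also have

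$$
nE\rho_t^2=O^*(\epsilon^2),\qquad nE[\rho_t^2|\sigma|+\Psi(\rho_t)]=o^*(\epsilon^2).\tag{A.2}
$$

Indeed, for each $\eta>0$, $\rho_t^2|\sigma|\le\eta\rho_t^2+1\{|\sigma|>\eta\}+2\Psi(\rho_t)$, and $nP(|\sigma|>\eta)=o(\epsilon^2)$.

Write $E\Lambda_te^y=E\Lambda_t+E\Lambda_t(e^y-1)$. Where $\sigma\ne0$,

$$
\Lambda_t=(1+\xi/2)^2+(2+\xi)\rho_t+\rho_t^2 .
$$

Multiply by $e^y-1$. Expand the first term through degree four in $\sigma$ and the second through degree two, and discard the third. The error is at most $O^*(1)(|\sigma|^5+|\rho_t||\sigma|^3+\rho_t^2|\sigma|)$, whose mean is $o^*(\epsilon^2/n)$. By Cauchy-Schwarz, $2nE\rho_t\sigma=c_n(h)+o^*(\epsilon^2)$. Taking logarithms,

$$
n\log E\Lambda_te^y=q_0+q_1+q_2+o^*(\epsilon^2),\tag{A.3}
$$

where

$$
\begin{aligned}
q_0&=\tfrac12k\cdot k+h\cdot k,\\
q_1&=c_n(h)\cdot k+nE\big[\tfrac16y^3+\tfrac12\xi y^2+\tfrac14\xi^2y\big]=O^*(\epsilon),\\
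q_2&=nE\big[\rho_ty(y+\xi)+\tfrac1{24}y^4+\tfrac16\xi y^3+\tfrac18\xi^2y^2\big]-q_0^2/(2n)=O^*(\epsilon^2).
\end{aligned}
$$

With $k=iu-h$ this becomes

$$
n\log E[(1+\omega)^2e^{iu\cdot\sigma}]=-\tfrac12|u|^2+q_1+q_2+o^*(\epsilon^2).\tag{A.4}
$$

Expanding the exponential in the definition of $\omega$ shows that

$$
\Big|\omega-\rho_t+\frac{\xi^2}8-\frac{|h|^2}{4n}\Big|\le O^*(1)\Big\{|\sigma|^3+\frac1{n^2}+|\rho_t|\Big(|\sigma|+\frac1n\Big)+\frac{|S|}{\sqrt n}1\{|S|>\sqrt n\}\Big\}.
$$

Hence

$$
nE\Big(\omega-\rho_t+\frac{\xi^2}8-\frac{|h|^2}{4n}\Big)^2=o^*(\epsilon^2),\tag{A.5}
$$

$$
nE\omega^2=O^*(\epsilon^2),\qquad nE[\omega^2|\sigma|+\Psi(\omega)]=o^*(\epsilon^2).\tag{A.6}
$$

By (A.4), $n\{E[(1+\omega)^2e^{iu\cdot\sigma}]-1\}=-|u|^2/2+q_1+O^*(\epsilon^2)$. Subtract the same relation at $h=0$ and use (A.6). The result is

$$
v_n(h)+2nE[\omega e^{iu\cdot\sigma}]=\beta(h,iu)+O^*(\epsilon^2),\tag{A.7}
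$$

where

$$
\gamma(h)=c_n(h)-\tfrac n4E[\xi^2\sigma],\qquad \beta(h,z)=v_n(h)+\gamma(h)\cdot(z-h)-\tfrac n6E\xi^3 .
$$

In particular, $nE\omega=O^*(\epsilon)$.

### A.2 Proof of Proposition 2.1

*Part* (a). Consider first any i.i.d. variables $\omega_i$ with mean $m$ such that $n|m|\le\eta$ and $nE\omega_1^2\le\eta^2$, where $\eta\le1$. Put

$$
\Sigma=\sum\omega_i,\qquad \Omega=\prod(1+\omega_i),\qquad \mathcal R=\Omega-1-\Sigma.
$$

We have $\Omega=\sum_j(1+m)^{n-j}e_j$, where $e_j$ is the $j$-th elementary symmetric function of the variables $\omega_i-m$. The $e_j$ are orthogonal and $Ee_j^2\le\eta^{2j}/j!$. Therefore

$$
E\Sigma^2\le2\eta^2,\qquad E\mathcal R^2\le C\eta^4 .
$$

Split each $\omega_i$ according to whether $|\omega_i|\le1$, and center both parts. For the bounded parts use $\Psi(x)\le|x|^3$ and Rosenthal's inequality, $E|\sum V_i|^3\le C\{(nEV_1^2)^{3/2}+nE|V_1|^3\}$. For the other parts use $\Psi(x)\le x^2$. This gives

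$$
E\Psi(\Sigma)\le C\{\eta^3+nE\Psi(\omega_1)\}.
$$

Since $\Omega^2-1-2\Sigma=2\mathcal R+(\Sigma+\mathcal R)^2$ and $\psi(x^2)\le2\Psi(x)$, the same bound holds for $E\psi(\Omega^2-1-2\Sigma)$.

Now fix $\ell>0$ and let $h_0=h/|h|$. Then

$$
\varphi(h-Z)\le e^{\ell^2/2-\ell|h|}e^{\ell h_0\cdot Z},
$$

and $Ee^{\ell h_0\cdot Z}$ is bounded by (A.3). Let $\tilde E$ refer to i.i.d. observations whose $P$-density is proportional to $e^{\ell h_0\cdot\sigma}$. This density is at most $e^{2\ell}$ and is within $O(n^{-1/2})$ of one in $L^2(P)$. So (A.6) and $nE\omega=O^*(\epsilon)$ also hold under $\tilde E$. In these $O^*$ bounds the constant in the exponent does not depend on $\ell$.

Apply the preceding estimates with $\eta=O^*(\epsilon)$. As $v_n=O^*(\epsilon)$, we get

$$
\tilde E\lambda^2=O^*(\epsilon^2),\qquad \tilde E\Psi(\lambda)+\tilde E\psi\{(1+v_n)\Omega_h^2-1-\lambda\}=o^*(\epsilon^2).
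$$

Use Jensen's inequality for the subprobability measure $\varphi(h-Z)1\{|h|\le R_n\}dh$, then take expectations. For large $\ell$, the factor $e^{-\ell|h|}$ permits dominated convergence in $h$.

This proves (a), apart from the term $-\int_{|h|>R_n}\varphi(h-Z)dh$ in $Y-Y_1$. By (A.3) at $h=0$, $Ee^{k\cdot Z}\le2e^{|k|^2/2}$ for real $k$ with $|k|\le2R_n$. Chernoff's bound shows that the absolute value of this term has mean at most $Ce^{-cR_n^2}$.

*Part* (b). Let $f_0=S1\{|S|\le L\}$. Differentiability in quadratic mean gives $E_tf_0-Ef_0=E[f_0S^\top]t+o(|t|)$, and the matrix is invertible for large $L$. Joining $f_0$ to a statistic from (I) gives a bounded $f$ with

$$
|E_tf-Ef|\ge c_1\min(|t|,1)\quad\text{for all }t.
$$

Let $\mathcal T_n=\{|\bar f-Ef|\le c_1R_n/(2\sqrt n)\}$, where $\bar f$ is the sample mean. By Hoeffding's inequality, $P(\mathcal T_n^c)$ and $P_t(\mathcal T_n)$ are at most $Ce^{-cR_n^2}$, the latter for every $|t|\ge R_n/\sqrt n$. Since $v$ is integrable,

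$$
E[M_n-M_n(R_n);\mathcal T_n]\le Cn^{d/2}e^{-cR_n^2}.
$$

Markov's inequality completes the proof of (b).

*Part* (c). Let $s_t=\sqrt{\Lambda_t\Lambda_{-t}}$. By the arithmetic-geometric mean inequality, for large $n$,

$$
M_n(1)\ge c\int_{|h|\le1}\prod_is_{h/\sqrt n}(X_i)\,dh.\tag{A.8}
$$

Let $\tilde s_t=\max\{c_0,\min(s_t,2)\}$, with $c_0=1/2$ in the case $rd<2+2\alpha$. Put $W_\pm=\sqrt{\Lambda_{\pm t}}-1$. Then

$$
s_t-1=\rho_t+\rho_{-t}+W_+W_-,\qquad E\rho_t=-\tfrac12(EW_+^2+1-E\Lambda_t)=O(|t|^2).
$$

Moreover,

$$
|\tilde s_t-s_t|\le C\psi(s_t-1)\le C(\rho_t^2+\rho_{-t}^2+|W_+W_-|),
$$

$$
(\tilde s_t-1)^2\le C\{\rho_t^2+\rho_{-t}^2+\min(1,|t\cdot S|^4)\}.
$$

Consequently $E\tilde s_t=1+O(|t|^2)$, while $E(\tilde s_t-1)^2$ and $P(s_t<c_0)$ are $O(|t|^{2+2\alpha})$. By Taylor's theorem on $[c_0,2]$, the variable $\tilde s_t^{-r}$ has mean $1+O(|t|^2)$ and variance $O(|t|^{2+2\alpha})$. Hence $F_h=\prod_i\tilde s_t(X_i)^{-r}$ satisfies

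$$
EF_h\le C_0,\qquad \operatorname{Var}F_h\le C\epsilon^2|h|^{2+2\alpha},\qquad |h|\le1.\tag{A.9}
$$

The first bound also holds for products with fewer factors.

Suppose first that $rd<2+2\alpha$. Call $h$ bad if $F_h>2C_0$ or if $s_t(X_i)<c_0$ for some $i$. This has probability at most $C\epsilon^2|h|^{2+2\alpha}$. At any other $h$, the integrand in (A.8) is at least $(2C_0)^{-1/r}$. Markov's inequality, applied to the bad fraction of the ball of radius $\eta\le1$, gives

$$
P\{M_n(1)<c\eta^d\}\le C\epsilon^2\eta^{2+2\alpha}.
$$

With $p=(2+2\alpha)/(rd)>1$, it follows for large $x$ that

$$
E[M_n(1)^{-r};\mathcal A_n]\le xP(\mathcal A_n)+C\epsilon^2x^{1-p}.
$$

Divide by $\epsilon^2$, let $n\to\infty$, and then let $x\to\infty$.

Suppose instead that the matrix $H$ exists. Define

$$
\mathcal I=\{i:\|H(X_i)\|>n\},\qquad \mathcal O=\Big\{h:h^\top\Big(I_d+\frac1n\sum_{i\in\mathcal I}H(X_i)\Big)h\le1\Big\}.
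$$

For $h\in\mathcal O$ and every $i$ we have $t^\top H(X_i)t\le1$, so $s_t(X_i)\ge\tilde s_t(X_i)$. For nonnegative definite $A,A'$, $\det(I_d+A+A')\le\det(I_d+A)\det(I_d+A')$. This inequality, (A.8) and Jensen's inequality give

$$
M_n(1)^{-r}\le C\prod_{i\in\mathcal I}\det\{I_d+H(X_i)/n\}^{r/2}\cdot\frac1{\operatorname{vol}\mathcal O}\int_{\mathcal O}F_h\,dh.\tag{A.10}
$$

If $\mathcal I$ is empty, $\mathcal O$ is the unit ball. By (A.9), uniformly on that ball,

$$
E[F_h;\mathcal A_n]\le C_0P(\mathcal A_n)+C\epsilon P(\mathcal A_n)^{1/2}=o(\epsilon^2).
$$

Now fix a nonempty value of $\mathcal I$. The ellipsoid depends only on the observations it indexes, and each of their factors in $F_h$ is at most $c_0^{-r}$. Integrate out the other observations using (A.9), and sum over the values of $\mathcal I$. We obtain

$$
E[M_n(1)^{-r};\mathcal I\neq\emptyset]\le C\{(1+c_0^{-r}x_n)^n-1\},\qquad x_n=E[\det(I_d+H/n)^{r/2};\|H\|>n].
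$$

If exactly $j\ge1$ eigenvalues of $H$ exceed $n$, the integrand in $x_n$ is at most

- $C(\|H\|/n)^{1+\alpha}$, when $jr/2\le1+\alpha$;
- $Cn^{-1-\alpha}\det(I_d+H)^{r/2}$, when $jr/2>1+\alpha$.

By dominated convergence $x_n=o(n^{-1-\alpha})$, which finishes the proof. $\square$

### A.3 A general expansion

For $F(h,k)=\sum_jF_j(h)k^j$, polynomial in $k$ with multi-indices $j$, define

$$
\langle F\rangle=\sum_j\int_{|h|\le R_n}F_j(h)\,\partial^j\varphi_b(h)\,dh .
$$

**Lemma A.1.** *Under* (S$_\alpha$), (W$_\alpha$), (I) *and* (D$_{\alpha,r}$),

$$
\mathcal E_n(r)=(1+r)A_0-rA_1+\tfrac12r(r+1)A_2+o(\epsilon^2),
$$

*where*

$$
\begin{aligned}
A_0&=1+\int\Big\{\frac{nE(u\cdot\sigma)^4}{24}-\frac{|u|^4}{8n}-\frac{[nE(u\cdot\sigma)^3]^2}{72}\Big\}\varphi_{1-a}(u)\,du,\\
A_1&=1+\Pi_n-b^{-1}\mathbb E[U\cdot c_n(U)]+\langle v_nq_1+\tfrac12q_1^2+q_2\rangle,\\
A_2&=\mathbb E\big[\beta(U,G)\beta(U',G)+4nE(\omega_U\omega_{U'})-\gamma(U)\cdot\gamma(U')\big].
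\end{aligned}
$$

PROOF. By Proposition 2.1(a), $P(Y<-1/2)=o(\epsilon^2)$. Off this event, $M_n(R_n)\ge1/2$. Parts (b) and (c) therefore give $EM_n^{-r}=EM_n(R_n)^{-r}+o(\epsilon^2)$.

Let $\Phi(x)=(1+x)^{-r}-1+rx$. For $x=x_1+x_2$,

$$
\big|\Phi(x)1\{x\ge-\tfrac12\}-\tfrac12r(r+1)x_1^2\big|\le C\{\Psi(x_1)+\psi(x_2)+|x_1|\psi(x_2)^{1/2}\}.
$$

If $|x_1|,|x_2|\le1/4$ this is Taylor's theorem. Otherwise it follows from $\Phi(x)\le C|x|$ on $x\ge-1/2$.

Take $x_1=Y_1$ and $x_2=Y-Y_1$. The right side has mean $o(\epsilon^2)$ by part (a) and Cauchy-Schwarz. On $\{Y<-1/2\}$ we have $0\le e^{-r|Z|^2/2}\Phi(Y)\le M_n(1)^{-r}$, so part (c) applies. Thus

$$
EM_n^{-r}=E\Big[e^{-r|Z|^2/2}\big\{(1+r)-r(1+Y)+\tfrac12r(r+1)Y_1^2\big\}\Big]+o(\epsilon^2).\tag{A.11}
$$

We evaluate the three terms by Fourier inversion, writing $f(z)=\int e^{iu\cdot z}\hat f(u)du$. The relevant functions are

$$
e^{-r|z|^2/2},\qquad f_h(z)=e^{-r|z|^2/2}\varphi(h-z),\qquad f_{h,h'}(z)=f_h(z)\varphi(h'-z).
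$$

Because $r>0$, each transform has a Gaussian bound jointly in $u$ and whichever of $h,h'$ occur. So $o^*$ errors may be integrated. The region $|u|>R_n$ is negligible, since $E\Omega_h^2$ and $E\lambda(h)^2$ are uniformly bounded. By (A.4), with $k=iu-h$,

$$
E[e^{iu\cdot Z}\Omega_h^2]=e^{-|u|^2/2}\{1+q_1+\tfrac12q_1^2+q_2+o^*(\epsilon^2)\}.\tag{A.12}
$$

*First term.* Take $h=0$ in (A.12), and use $\varphi_r(u)e^{-|u|^2/2}=a^{d/2}\varphi_{1-a}(u)$. The term $q_1$ is odd in $u$, so $Ee^{-r|Z|^2/2}=a^{d/2}A_0+o(\epsilon^2)$.

*Second term.* For $s\in\mathbb R^d$, completing the square gives

$$
\int\hat f_h(u)e^{-|u|^2/2}e^{s\cdot(iu-h)}du=e^{-s\cdot h}\int f_h(z)\varphi(z-s)dz=a^{d/2}\varphi_b(h+s).
$$

Differentiation at $s=0$ shows that the $u$-integral replaces $k^j$ by $a^{d/2}\partial^j\varphi_b(h)$. Therefore

$$
a^{-d/2}E[e^{-r|Z|^2/2}(1+Y)]=\langle(1+v_n)(1+q_1)+\tfrac12q_1^2+q_2\rangle+o(\epsilon^2).
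$$

The cubic polynomial in $q_1$ contributes nothing to $\langle q_1\rangle$, by parity. Since $\nabla\varphi_b(h)=-h\varphi_b(h)/b$, the right side is $A_1+o(\epsilon^2)$.

*Third term.* In $\lambda(h)\lambda(h')$, separate equal from distinct sample indices. By (A.4) at $h=0$, (A.6) and (A.7),

$$
E[e^{iu\cdot Z}\lambda(h)\lambda(h')]=e^{-|u|^2/2}\{\beta(h,iu)\beta(h',iu)+4nE\omega_h\omega_{h'}\}+o^*(\epsilon^2).
$$

The main term equals

$$
\int e^{iu\cdot z}\{\beta(h,z)\beta(h',z)+4nE\omega_h\omega_{h'}-\gamma(h)\cdot\gamma(h')\}\varphi(z)\,dz .
$$

The joint density of $(G,U,U')$ is $a^{-d/2}f_{h,h'}(z)\varphi(z)$. Hence $E[e^{-r|Z|^2/2}Y_1^2]=a^{d/2}A_2+o(\epsilon^2)$. $\square$

We shall also use the following identity, obtained by expanding the square in $D$. With $t'=h'/\sqrt n$,

$$
nD(t,t')-|h-h'|^2=2(h-h')\cdot\{c_n(h)-c_n(h')\}+4nE(\rho_t-\rho_{t'})^2+o^*(\epsilon^2).\tag{A.13}
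$$

The error term is the contribution of $\{p_0=0\}$.

### A.4 Proof of Theorem 2.1

Apply Lemma A.1 with $\alpha=1$. Regard $T$ and $\Gamma$ as trilinear forms, and put $B=Q+SS^\top/2$, so that $n\rho_t\to h^\top Bh/4$ in $L^2(P)$. The $O^*$ bounds justify every passage to the limit below.

Since $\mathbb E\,T(N,N,N)^2=9|\tau|^2+6|T|^2$, we have $n(A_0-1)\to K_0$.

For $A_1$, note that $\sqrt n\,v_n\to g\cdot h$ and

$$
\sqrt n\,q_1\to\tfrac12\Gamma(h,h,k)+\tfrac12T(h,k,k)+\tfrac16T(k,k,k).
$$

For a polynomial $f$, integration by parts gives $\langle f(h)k^j\rangle\to(-1)^{|j|}\mathbb E\,\partial^jf(U)$. In particular, monomials of higher degree in $k$ than in $h$ vanish in the limit. The rule gives

$$
\begin{aligned}
\langle\Gamma(h,h,k)^2\rangle&\to4b\Big(\zeta\cdot\nu+|\nu|^2+\sum\Gamma_{ijk}\Gamma_{ikj}\Big),\\
\langle\Gamma(h,h,k)T(h,k,k)\rangle&\to-2\sum\Gamma_{ijk}T_{ijk}-4\nu\cdot\tau .
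\end{aligned}
$$

The limit of $n\langle q_1^2/2\rangle$ is one eighth of the first expression plus one quarter of the second. The same rule gives

$$
\begin{aligned}
n\langle v_nq_1\rangle&\to g\cdot(\tau-\tfrac b2\zeta-b\nu),\\
n\langle q_2\rangle&\to\tfrac12\{ES^\top QS+E|S|^4-d(d+1)\}-\tfrac b4E\{|S|^2\operatorname{tr}B+2S^\top BS\}.
\end{aligned}
$$

By (A.13) with $h'=0$, and since $\mathbb E(U^\top BU)^2=b^2\|B\|_*^2$,

$$
-\frac1b\mathbb E[U\cdot c_n(U)]=-\frac{\Delta_n}{2b}+\frac b{8n}E\|B\|_*^2+o(1/n).
$$

Add these contributions, using

$$
\|B\|_*^2-2(|S|^2\operatorname{tr}B+2S^\top BS)=\|B-SS^\top\|_*^2-3|S|^4 .
$$

The result is $A_1=1+\Pi_n-\Delta_n/(2b)+K_1/n+o(1/n)$.

For $A_2$, (A.5) gives $2n\omega_h\to\frac12h^\top(Q+I_d)h$ in $L^2(P)$. Also $\sqrt n\,\gamma(h)\to\frac12(\Gamma-T)(h,h,\cdot)$. Hence

$$
n\{4nE\omega_h\omega_{h'}-\gamma(h)\cdot\gamma(h')\}\to\tfrac14E[(h^\top Q^\perp h)(h'^\top Q^\perp h')],
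$$

$$
\sqrt n\,\beta(h,z)\to g\cdot h+\tfrac12(\Gamma-T)(h,h,z-h)-\tfrac16T(h,h,h).
$$

Given $G$, the vectors $U$ and $U'$ are independent. Averaging over them first,

$$
nA_2\to\mathbb E\big\{(g-\nu+\tfrac12\tau)\cdot G-\tfrac16T(G,G,G)\big\}^2+\tfrac14\mathbb E\,E(G^\top Q^\perp G+\operatorname{tr}Q^\perp)^2 .
$$

The variable $T(G,G,G)-3a\,\tau\cdot G$ is orthogonal to $G$ and has variance $6a^3|T|^2$. So the limit is $K_2$, and (2.1) follows.

Under the additional Taylor expansions, odd terms have mean zero. Thus $n\Pi_n\to b\,\mathbb Ev^{[2]}(N)$ and $n\Delta_n\to b^2\,\mathbb ED^{[4]}(N)$, which gives (2.2). $\square$

## Appendix B: Proofs from Section 3

PROOF OF THEOREM 3.1. As $\alpha<1$, both $1/n$ and $nE|\sigma|^4$ are $o(\epsilon^2)$, and $nE|\sigma|^3=o(\epsilon)$. Consequently,

$$
q_1=c_n\cdot k+o^*(\epsilon),\qquad q_2=o^*(\epsilon^2),\qquad \gamma=c_n+o^*(\epsilon),\qquad nE(\omega-\rho_t)^2=o^*(\epsilon^2).
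$$

Put $\mathcal C_n=\mathbb E[U\cdot c_n(U)]$ and $\mathcal V_n=4n\,\mathbb E\,E[\rho_{U/\sqrt n}\,\rho_{U'/\sqrt n}]$. Substitute in Lemma A.1, using $\nabla^2\varphi_b(h)=(hh^\top/b^2-I_d/b)\varphi_b(h)$. This gives

$$
\mathcal E_n(r)=1-r\Pi_n+\frac rb\,\mathcal C_n+\frac{r(r+1)}2\mathcal V_n+\mathcal Q_n+o(\epsilon^2).
$$

Since $\mathbb E(U'\mid U)=aU/b$, identity (A.13) yields

$$
2\Delta_n-\Delta_n'=\frac{4a}b\,\mathcal C_n+2\mathcal V_n+o(\epsilon^2).
$$

The theorem follows because $(r+1)a=1$. $\square$

PROOF OF COROLLARY 3.1. Shift and rescale the observations so that $p_t(x)=f(x-t)^2$ has unit information, where $f(x)=f(0)e^{-c|x|^s}$. Since $f'\in L^2$, the family is differentiable in quadratic mean.

The score satisfies $|S|\propto|x|^{s-1}$. It has a moment of order $2+2\alpha=1+2s$, because $(1-s)(1+2s)<1$. Condition (I) holds with any bounded, strictly increasing statistic. Condition (D$_{\alpha,r}$) holds with $H=0$, because the second differences of $|x|^s$ with step at most one are bounded.

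We have $f(x)\rho_t(x)=f(x-t)-f(x)+tf'(x)$. For $z\ne0$, as $t\downarrow0$,

$$
t^{-s}f(tz)\rho_t(tz)\to-cf(0)\{|z-1|^s-|z|^s+s\operatorname{sgn}(z)|z|^{s-1}\}.
$$

Since $|f^{(j)}(x)|\le C|x|^{s-j}$ for $j=1,2$, the left side is bounded by $C(1+|z|^{s-1})$ for $|z|\le2$ and by $C|z|^{s-2}$ otherwise. This bound is square integrable. Dominated convergence and symmetry give

$$
4E\rho_t^2\sim\kappa'|t|^{2+2\alpha},\qquad\kappa'>0.
$$

Since $\rho_t(tz)\to0$, they also give $E\Psi(\rho_t)=o(|t|^{2+2\alpha})$. As $E\Lambda_t=1$, condition (S$_\alpha$) holds.

Put $F(t)=D(0,t)-t^2$. Differentiating $D(0,t)=8-8\int f(x)f(x+t)dx$ gives $F'(t)=4E[\rho_tS]$. Expanding the square in $D$ then gives $F=tF'+4E\rho_t^2$, that is,

$$
(F/t)'=-4t^{-2}E\rho_t^2 .
$$

Integrating from zero, $F(t)\sim-\kappa|t|^{2+2\alpha}$ with $\kappa=\kappa'/(1+2\alpha)$, and so $F'(t)=O(|t|^{1+2\alpha})$.

It follows that $c_n=O^*(n^{-\alpha})$. Also $v_n=O^*(n^{-1/2})$ and $\Pi_n=O(1/n)$. Hence $\mathcal Q_n$ and $\Pi_n$ are $o(n^{-\alpha})$. Since $D(t,t')=D(0,t-t')$ and $U-U'$ has variance two,

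$$
2\Delta_n-\Delta_n'=-2\kappa(b^{1+\alpha}-2^\alpha)\,\mathbb E|N|^{2+2\alpha}\,n^{-\alpha}+o(n^{-\alpha}).
$$

Theorem 3.1 now gives the expansion.

For $s=1$ the information is one and $D(0,t)=8\{1-(1+|t|/2)e^{-|t|/2}\}$, so $\kappa=1/3$. Taking $r=1$ and $\mathbb E|N|^3=2\sqrt{2/\pi}$ gives the last assertion. $\square$
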